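\documentclass[twocolumn,pra,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{{\cal E}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Logarithmic enhancement in communication rate using pre-shared entanglement:\\ a proof from two photon-number moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a lossy bosonic channel with thermal noise, pre-shared entanglement multiplies the classical capacity by a factor of order $\log(1/N_S)$ as the transmitted photon number per mode $N_S$ tends to zero. Guha, Zhuang and Bash showed, within a Gaussian model of sum-frequency generation (SFG), that a structured transmitter and receiver attain this scaling. We give a short proof of their result in the same model, for any fixed loss, nonzero noise and pulse length, and sufficiently many SFG stages. Our upper and lower bounds on the rate agree through the second-order term. The lower bound uses only Fano's inequality and two moments of the photon count. It therefore also applies without the Gaussian model, assuming ideal components. We show in this way that the scaling survives under the exact SFG dynamics, and that a known heterodyne front end, with slowly growing pulse length, attains the entanglement-assisted capacity to leading order.
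\end{abstract}
\maketitle

{\em Introduction}---Entanglement shared in advance can increase the rate of classical communication, even over a channel that destroys entanglement. The gain is largest when a faint signal must be read against a bright background. This paper concerns the proof that an explicit optical receiver can collect that gain.

The channel ${\cal N}_\eta^{N_B}$ mixes each input mode with a thermal mode of mean photon number $N_B>0$ on a beamsplitter of transmissivity $\eta\in(0,1)$. Alice may send $N_S$ photons per mode on average. Throughout, $\log$ is to base $2$, and
\begin{gather*}
N=(1-\eta)N_B,\qquad v=1+N,\qquad \lambda=\eta/v,\\
N_S'=N+\eta N_S,\qquad \ell=\log(1/N_S).
\end{gather*}
With $g(x)=(1+x)\log(1+x)-x\log x$, the Holevo capacity~\cite{Gio14} and the entanglement-assisted capacity~\cite{BSST,Hol01} are, in bits per mode,
\begin{align}
C&=g(N_S')-g(N),\\
C_E&=g(N_S)+g(N_S')-g(A_+)-g(A_-),
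\end{align}
where $2A_\pm=D-1\pm(N_S'-N_S)$ and $D=[(1+N_S+N_S')^2-4\eta N_S(1+N_S)]^{1/2}$. For fixed $\eta$ and $N_B$, as $N_S\to0$,
\begin{equation}
\begin{split}
C&=\eta N_S\log(1+1/N)+O(N_S^2),\\
C_E&=\lambda N_S\ell+O(N_S),
\end{split}
\label{eq:caps}
\end{equation}
so $C_E/C$ diverges like $\log(1/N_S)$~\cite{Shi19}.

Guha, Zhuang and Bash~\cite{GZB} gave a structured design with this scaling, by feeding the sum-frequency-generation (SFG) modules of~\cite{Zhu17} into the Green Machine of~\cite{Guh11}. Their analysis reduces the link to noisy pulse-position modulation (PPM). Following Jarzyna and Banaszek~\cite{Jar17}, it then expands the transition probabilities and optimizes the code length with the Lambert $W$ function. A second derivation in~\cite{GZB} approximates the link by a Poisson channel and invokes the work of Wang and Wornell~\cite{Wan14}. The latter is rigorous: it estimates the PPM transition matrix and mutual information term by term, and obtains a converse by duality. Cox {\em et al.}~\cite{Cox22} later refined the SFG design. Shi {\em et al.}~\cite{Shi22,Shi23} replaced SFG by heterodyne detection and feed-forward. They showed that this preserves the leading term of $C_E$ in the Holevo information, and obtained the logarithmic scaling with a Green Machine, again through the PPM rate formula.

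In this paper, we prove the result of~\cite{GZB} by counting photons. Each correct click is worth $\log n$ bits, where $n$ is the code length, up to a correction of one bit per detected photon. The mean field guarantees enough photons at the correct detector, and the second moment limits how many are wasted in multi-photon events. No transition matrix has to be computed and no optimal code length has to be found. Two ingredients have clear precedents. Our choice of code length is that of~\cite{Wan14}, where the form $\ell-\log\ell+O(1)$ was established for the Poisson channel. The second factorial moment appears in the approximate analysis of noiseless PPM in~\cite{Jar15}. All the receiver designs we treat are from the works cited above.

{\em Joint detection receiver design}---Let $n\ge2$ be a power of $2$, and let $(h_{ji})$ be the $n\times n$ Hadamard matrix, with entries $\pm1$ and orthogonal rows. Alice and Bob share $n$ pulses, each made of $M$ two-mode squeezed vacuum states with $N_S$ photons per mode. Bob stores the idlers without loss. To send $j\in\{1,\ldots,n\}$, Alice multiplies the signal field of pulse $i$ by $h_{ji}$ and transmits all $nM$ signal modes.

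Bob passes each received pulse and its idlers through a {\em front end}, which outputs $K$ modes $\hat b_1^{(i)},\ldots,\hat b_K^{(i)}$. Their mean fields carry Alice's sign:
\begin{equation}
\langle\hat b_k^{(i)}\rangle=h_{ji}\,\alpha_k,\qquad
\cE\equiv\sum_{k=1}^K|\alpha_k|^2 .
\label{eq:mean}
\end{equation}
The Green Machine is the passive interferometer whose $l$-th port consists of the $K$ modes
\begin{equation}
\hat d_k^{(l)}=\frac1{\sqrt n}\sum_{i=1}^n h_{li}\,\hat b_k^{(i)},\qquad 1\le k\le K.
\end{equation}
A port clicks if it contains at least one photon. Bob's output $Y$ is $l$ if port $l$ alone clicks, and is an erasure if there is no such port. For a uniformly distributed message $J$, put
\begin{equation}
R_E^{(M,n)}=\frac{I(J;Y)}{Mn},\qquad R_E^{(M)}=\sup_nR_E^{(M,n)} .
\label{eq:rate}
\end{equation}
These rates are achievable with a classical outer code, by Shannon's coding theorem.

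The front end of~\cite{GZB} has $K$ stages. Each taps a fraction $\kappa=1/K$ of the received light and up-converts it together with the idlers. The result of~\cite{GZB} is formulated in the following description of its output, adapted there from~\cite{Zhu17}, which we call the {\em Gaussian model}. Given $j$, the $nK$ modes $\hat b_k^{(i)}$ are in independent displaced thermal states, with means as in~\eqref{eq:mean} and thermal photon number $N_T$, where
\begin{equation}
\begin{split}
|\alpha_k|^2&=M\kappa\eta N_S(1+N_S)\,[1-\kappa(1+N_S')]^{2(k-1)},\\
N_T&=\kappa N_SN_S' .
\end{split}
\label{eq:model}
\end{equation}
In this model, $R_E^{(M,n)}$ is the rate given by Eq.~(4) of~\cite{GZB}.

\begin{theorem}
\label{thm:main}
Fix $\eta\in(0,1)$, $N_B>0$ and $M\ge1$, and let $K\ge v$. In the Gaussian model, as $N_S\to0$,
\begin{equation}
R_E^{(M)}=\beta_K\,\lambda N_S\,\big[\ell-\log\ell+O(1)\big]
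\label{eq:main}
\end{equation}
uniformly in $K$, where
\begin{equation}
\beta_K=\frac{1-(1-v/K)^{2K}}{2-v/K}\ \ge\ \beta_\infty=\frac{1-e^{-2v}}2 .
\end{equation}
In particular, $R_E^{(M)}/C_E\to\beta_K$ and
\begin{equation}
\frac{R_E^{(M)}}{C\,\ln(1/N_S)}\to\frac{\beta_K}{v\ln(1+1/N)}>0 .
\label{eq:ratio}
\end{equation}
\end{theorem}

Equation~\eqref{eq:ratio} is the scaling law $R_E^{(M)}/C\sim\log(1/N_S)$ of~\cite{GZB}. In the regime $1\ll N_B\ll K$ considered there, its right side tends to $1/2$, the constant found there.

The proof, in Appendix~\ref{app:main}, rests on one inequality. Let $T$ be the total number of photons entering the Green Machine. If a front end satisfies~\eqref{eq:mean} and, for some $\varepsilon$,
\begin{equation}
\E\,T\le n\varepsilon,\qquad \E\,T(T-1)\le2(n\varepsilon)^2,
\label{eq:moments}
\end{equation}
then
\begin{equation}
M R_E^{(M,n)}\ \ge\ (\cE-2n\varepsilon^2)\log n-\varepsilon .
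\label{eq:key}
\end{equation}
Both $\cE$ and $\varepsilon$ are of order $N_S$. We may thus take $n$ almost as large as $1/N_S$, and this produces the logarithm.

{\em Receivers without the Gaussian model}---Inequality~\eqref{eq:key} assumes neither Gaussian states nor independence. Moreover, \eqref{eq:moments} holds with $\varepsilon=MN_S$ for any front end that spends one idler photon on each output photon. For such a device, only the mean field has to be computed. Appendices~\ref{app:het} and~\ref{app:sfg} do this for two front ends. Neither appendix is needed for Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:exact}
Fix $\eta\in(0,1)$ and $N_B>0$, and assume ideal components.

(a) With the heterodyne front end of~\cite{Shi22}, for all $N_S$, $M$ and $n$,
\begin{equation}
\frac{R_E^{(M,n)}}{N_S}\ge\left(\frac{2M\lambda}{2M+1}-2nMN_S\right)\log n-1 .
\label{eq:het}
\end{equation}
With $M=\lceil\ell\rceil$, we have $R_E^{(M)}/C_E\to1$ as $N_S\to0$.

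(b) With the SFG front end evolving under its exact Hamiltonian, for fixed $M$ and $K$, as $N_S\to0$,
\begin{equation}
R_E^{(M)}\ge\beta_{M,K}\,\lambda N_S(\ell-\log\ell)-O(N_S).
\label{eq:sfg}
\end{equation}
The constant is given in~\eqref{eq:betaMK} and satisfies $\lim_{K\to\infty}\beta_{M,K}\ge\beta_\infty M/(M+1)$. In particular, it is positive for all large $K$.
\end{theorem}

{\em Practical considerations and discussion}---The proof identifies what a front end must deliver. It suffices to turn a fixed fraction of the idler energy into a mean field that follows Alice's sign, while emitting $O(N_S)$ photons per pulse with at most thermal bunching. The heterodyne front end converts a fraction approaching $\lambda$, which is the coefficient in $C_E$. The modeled SFG front end converts about $\lambda/2$ when $1\ll N\ll K$. This accounts for the factor of two by which the design of~\cite{GZB} falls short of $C_E$.

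Our bounds do not determine the $O(1)$ term in~\eqref{eq:main}, for which~\cite{GZB} gives an approximate expression. That term depends on $M$, $\eta$ and $N_B$, and can dominate at practical values of $N_S$. The pulse length of an actual link should therefore still be chosen numerically. The application to covert communication, left in~\cite{GZB} for future work, is treated in~\cite{Gag20}.

\appendix
\begin{center}
{\large\textbf{Supplementary Information}}
\end{center}

\section{Rate scaling at low photon number}
\label{app:main}

We first check the known expansions~\eqref{eq:caps}, and then prove Theorem~\ref{thm:main}.

\subsection{The two capacities}

The function $g$ is smooth at $N>0$, with $g'(N)=\log(1+1/N)$. This gives the expansion of $C$. Next, $D=v+(1+\eta-2\lambda)N_S+O(N_S^2)$, so that
\[
A_+=N+O(N_S),\qquad A_-=(1-\lambda)N_S+O(N_S^2).
\]
Thus $g(N_S')-g(A_+)=O(N_S)$. Since $g(z)=z\log(1/z)+O(z)$ near zero, $g(N_S)-g(A_-)=\lambda N_S\ell+O(N_S)$. This proves~\eqref{eq:caps}.

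\subsection{Proof of the scaling for the joint detection receiver}

{\em Information per click.} Let $p=\Pr[Y=J]$, and let $s$ be the probability that $Y$ is not an erasure. Fano's inequality~\cite{CT}, applied conditionally on no erasure, gives
\[
H(J|Y)\le(1-s)\log n+sH_2(p/s)+(s-p)\log(n-1),
\]
where $H_2$ is the binary entropy. Since $0\le H_2\le1$ and $0\le\log n-\log(n-1)\le1$, the right side is within $s$ of $(1-p)\log n$. Hence
\begin{equation}
I(J;Y)\ge p\log n-s .
\label{eq:fano}
\end{equation}
If the channel from $J$ to $Y$ is invariant under all permutations of the labels $1,\ldots,n$, the bound on $H(J|Y)$ is an equality. In that case we also have
\begin{equation}
I(J;Y)\le p\log n+s .
\label{eq:fanoup}
\end{equation}

{\em Counting photons.} The Green Machine conserves photon number, so the ports hold $T$ photons in all, and $s\le\E\,T$. Let $X\le T$ be the number in port $J$. The modes of that port have means $\sqrt n\,\alpha_k$. Since $\langle\hat d^\dagger\hat d\rangle\ge|\langle\hat d\rangle|^2$ in any state, $\E X\ge n\cE$. Now
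\[
\mathbf 1\{X=T=1\}\ \ge\ X-T(T-1),
\]
because the two sides are equal when $T\le1$, and the right side is at most zero when $T\ge2$. The event on the left implies $Y=J$. So~\eqref{eq:moments} gives
\[
p\ge n\cE-2(n\varepsilon)^2,\qquad s\le n\varepsilon .
\]
Inserting these in~\eqref{eq:fano} and dividing by $n$ proves~\eqref{eq:key}.

{\em Lower bound.} A thermal state of mean photon number $\bar n$, displaced by $\alpha$, has
\[
\langle\hat b^{\dagger2}\hat b^2\rangle=|\alpha|^4+4|\alpha|^2\bar n+2\bar n^2\le2\langle\hat b^\dagger\hat b\rangle^2 .
\]
Expanding $T(T-1)$ over pairs of modes shows that the total count of any independent modes of this kind obeys
\begin{equation}
\E\,T(T-1)\le2(\E\,T)^2 .
\label{eq:bunch}
\end{equation}
The Gaussian model therefore satisfies~\eqref{eq:moments} with $\varepsilon=\cE+KN_T=\cE+N_SN_S'$.

By~\eqref{eq:model}, $\cE=M\eta N_S(1+N_S)F(v+\eta N_S)$, where $F(z)=K^{-1}\sum_{k=0}^{K-1}(1-z/K)^{2k}$. This geometric sum has $F(v)=\beta_K/v$, and $|F|,|F'|\le1$ on $[0,2K]$. Thus, uniformly in $K\ge v$,
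\begin{equation}
\cE=M\beta_K\lambda N_S+O(N_S^2),\qquad\varepsilon=O(N_S).
\label{eq:energy}
\end{equation}

For small $N_S$, take $n$ to be the largest power of $2$ not exceeding $1/(N_S\ell)$. Then $\log n\ge\ell-\log\ell-1$ and $n\log n\le1/N_S$, so~\eqref{eq:key} yields
\begin{equation}
MR_E^{(M)}\ge\cE(\ell-\log\ell-1)-2\varepsilon^2/N_S-\varepsilon .
\label{eq:lower}
\end{equation}
This already establishes the logarithmic gain over $C$.

{\em Upper bound.} Independent thermal noise of equal strength in every mode is unchanged by a passive interferometer. In the Gaussian model the ports are therefore independent, and each wrong port consists of $K$ undisplaced thermal modes. In particular, \eqref{eq:fanoup} applies. The correct port clicks with probability at most $\E X\le n\cE+\varepsilon$. The other ports are all empty with probability $(1+N_T)^{-K(n-1)}$. Put $x=NN_S/2$, so that $K(n-1)N_T\ge nx$. Bernoulli's inequality gives
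\[
p\le\frac{n\cE+\varepsilon}{1+nx}.
\]
Let $t=\log[2/(x\ell)]=\ell-\log\ell+\log(4/N)$, which is at least $\ell/2$ for small $N_S$. Using $\log z\le z$,
\[
\log n=t+\log(nx\ell/2)\le t\,(1+nx).
\]
Hence $p\log n\le n\cE t+n\varepsilon$ for every $n$, and~\eqref{eq:fanoup} gives
\begin{equation}
MR_E^{(M)}\le\cE\,[\ell-\log\ell+\log(4/N)]+2\varepsilon .
\label{eq:upper}
\end{equation}

Finally, $\beta_K\ge\beta_\infty>0$ because $(1-v/K)^{2K}\le e^{-2v}$. Equations~\eqref{eq:energy}--\eqref{eq:upper} now give~\eqref{eq:main}, and dividing by~\eqref{eq:caps} gives the two limits. This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\section{Heterodyne receiver analysis}
\label{app:het}

Here we prove Theorem~\ref{thm:exact}(a). Let $\hat a_m$ and $\hat a_{I_m}$, $1\le m\le M$, be the received and idler modes of one pulse. The front end of~\cite{Shi22} heterodynes the $\hat a_m$, obtaining $y\in\mathbb C^M$. It then uses passive optics on the idlers to output the single mode
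\[
\hat b=\frac1{\|y\|}\sum_my_m\hat a_{I_m}.
\]
The count $T$ is at most the total photon number of the $nM$ idlers. Averaged over the heterodyne outcomes, these are independent thermal modes of mean $N_S$. By~\eqref{eq:bunch}, condition~\eqref{eq:moments} holds with $\varepsilon=MN_S$.

To find the mean field, imagine heterodyning the idlers too, with outcomes $z_m$. Put $v'=1+N_S'$ and $C_p=\sqrt{\eta N_S(1+N_S)}$. The pairs $(y_m,z_m)$ are independent zero-mean Gaussians with
\[
\E|y_m|^2=v',\quad\E\,y_mz_m=\pm C_p,\quad\E\,y_m^2=\E\,y_m^*z_m=0,
\]
where the sign is Alice's. The conditional mean of $\hat a_{I_m}$ is thus $\E[z_m|y]=\pm C_py_m^*/v'$, and $\langle\hat b\rangle=\pm(C_p/v')\,\E\|y\|$. Since $\|y\|^2/v'$ is Gamma distributed with shape $M$,
\[
\cE=\frac{C_p^2}{v'}\,\frac{\Gamma(M+\frac12)^2}{\Gamma(M)^2}\ \ge\ \lambda N_S\,\frac{M^2}{M+\frac12}.
\]
Here we used $v'\le v(1+N_S)$ and the log-convexity bound $\Gamma(M+1)^2\le\Gamma(M+\frac12)\Gamma(M+\frac32)$. Substitution in~\eqref{eq:key} gives~\eqref{eq:het}.

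Now take $M=\lceil\ell\rceil$, and let $n$ be the largest power of $2$ not exceeding $1/(MN_S\ell)$. For small $N_S$ we have $\ell-2\log\ell-2\le\log n\le\ell$, so~\eqref{eq:het} gives
\[
R_E^{(M)}\ge\lambda N_S(\ell-2\log\ell)-6N_S .
\]
An achievable rate cannot exceed $C_E$. Together with~\eqref{eq:caps}, this shows $R_E^{(M)}/C_E\to1$.\hfill$\square$

\section{Exact SFG receiver analysis}
\label{app:sfg}

Here we prove Theorem~\ref{thm:exact}(b). Each stage uses fresh vacuum modes $\hat e_1,\ldots,\hat e_M$ and $\hat b$. A beamsplitter taps the modes $\hat c_m=\sqrt\kappa\,\hat a_m+\sqrt{1-\kappa}\,\hat e_m$, these interact with the idlers, and the inverse beamsplitter recombines the light. With the interaction time of~\cite{GZB}, the stage is the unitary
\[
\hat U=e^{-i\theta(\hat b^\dagger\hat A+\hat b\hat A^\dagger)},\quad
\hat A=\sum_m\hat c_m\hat a_{I_m},\quad\theta=\frac\pi{2\sqrt M}.
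\]
The modes $\hat a_m$ and $\hat a_{I_m}$ continue to the next stage, and the $\hat e_m$ are discarded.

Every stage conserves $Q$, the number of idler photons plus sum-frequency photons of the pulse. So~\eqref{eq:moments} again holds with $\varepsilon=MN_S$. Alice's sign flip acts on the shared state as $(-1)^Q$, which commutes with the evolution and reverses each $\hat b_k$. So~\eqref{eq:mean} holds as well. It remains to compute $\alpha_k$, taking the sign to be $+$.

\subsection{Reduction to one idler photon}

Let $\hat\rho$ be the state entering the front end, let $\hat\Pi_q$ project on $Q=q$, and let $P_q=\mathrm{Tr}\,\hat\Pi_q\hat\rho$. As $\hat b_k$ lowers $Q$ by one, only the blocks $\hat\Pi_{q+1}\hat\rho\,\hat\Pi_q$ contribute to $\alpha_k$. Each contributes at most $[(q+1)P_{q+1}P_q]^{1/2}$ in modulus. By the Cauchy--Schwarz inequality, the terms with $q\ge1$ total at most $[\E\,Q(Q-1)\;\E\,Q]^{1/2}=O(N_S^{3/2})$.

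The channel maps a coherent state $|\alpha\rangle$ to the thermal state $\hat\tau=v^{-1}(N/v)^{\hat a^\dagger\hat a}$ displaced by $\sqrt\eta\,\alpha$. Comparing terms linear in $\alpha$, it maps $|1\rangle\langle0|$ to $\sqrt\eta\,[\hat a^\dagger,\hat\tau]=(\sqrt\eta/v)\,\hat a^\dagger\hat\tau$. With $\hat B=\sum_m\hat a_m\hat a_{I_m}$, it follows that
\[
\hat\Pi_1\hat\rho\,\hat\Pi_0=\frac{\sqrt{\eta N_S}}{v\,(1+N_S)^{M+1/2}}\;\E_\phi\,\hat B^\dagger|\phi\rangle\langle\phi| .
\]
Here $|\phi\rangle$ is a number state of the received modes drawn from $\hat\tau^{\otimes M}$, with all other modes empty. Every stage fixes $|\phi\rangle$, and the stages after the $k$-th commute with $\hat b_k$. Thus
\begin{equation}
\alpha_k=\frac{\sqrt{\eta N_S}}v\,\E_\phi\langle\phi|\hat b_k\hat U_k\cdots\hat U_1\hat B^\dagger|\phi\rangle+O(N_S^{3/2}).
\label{eq:amp}
\end{equation}

\subsection{One stage}

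The one-excitation dynamics is solved as in the Jaynes--Cummings model. On the idler vacuum, $\hat A\hat A^\dagger$ equals $\hat\Omega^2\equiv M+\hat\nu$, where $\hat\nu=\sum_m\hat c_m^\dagger\hat c_m$. On states with one idler photon and $\hat b$ empty, summing the exponential series therefore gives
\begin{equation}
\hat U=1-\hat A^\dagger\,\frac{1-\cos\theta\hat\Omega}{\hat\Omega^2}\,\hat A-i\hat b^\dagger\,\frac{\sin\theta\hat\Omega}{\hat\Omega}\,\hat A .
\label{eq:JC}
\end{equation}
Let $|\phi\rangle$ contain $r$ photons, and let $\hat P$ project this stage's modes $\hat e_m$ and $\hat b$ on the vacuum. Then
\begin{gather*}
\hat A\hat B^\dagger|\phi\rangle=\sqrt\kappa\,(M+r)|\phi\rangle,\qquad
\hat P\hat A^\dagger=\sqrt\kappa\,\hat B^\dagger\hat P,\\
\hat Pz^{\hat\nu}|\phi\rangle=(1-\kappa+\kappa z)^r|\phi\rangle .
\end{gather*}
The last identity holds because $z^{\hat\nu}$ replaces each creation operator $\hat a_m^\dagger$ in $|\phi\rangle$ by $\hat a_m^\dagger+(z-1)\sqrt\kappa\,\hat c_m^\dagger$. Comparing powers of $z$ shows that $\hat Pf(\hat\nu)|\phi\rangle=\E f(\nu)\,|\phi\rangle$ for every $f$, where $\nu$ is binomial with parameters $r$ and $\kappa$.

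Write $w=1+r/M$ and $\omega=\sqrt{1+\nu/M}$. Equation~\eqref{eq:JC} now yields
\begin{align*}
\hat P\hat U\hat B^\dagger|\phi\rangle&=u\,\hat B^\dagger|\phi\rangle,\\
\langle\phi|\hat b\,\hat U\hat B^\dagger|\phi\rangle&=-i\sqrt{\kappa M}\,w\sigma,
\end{align*}
where
\[
u=1-\kappa w\,\E_\nu\frac{1-\cos(\pi\omega/2)}{\omega^2},\quad
\sigma=\E_\nu\frac{\sin(\pi\omega/2)}\omega .
\]
We have $|\sigma|\le1$, and $|u|\le1$ because $\hat P\hat U$ is a contraction.

\subsection{Sum over stages}

The ancillas of a stage are untouched by later stages, and are empty in $\langle\phi|$. In~\eqref{eq:amp} we may therefore insert the corresponding $\hat P$ after each of the first $k-1$ stages. The matrix element becomes $-i\sqrt{\kappa M}\,w\sigma u^{k-1}$. Hence $\cE=M\beta_{M,K}\lambda N_S+O(N_S^2)$, with
\begin{equation}
\beta_{M,K}=\frac1{vK}\sum_{k=1}^K\left(\E_r\,w\sigma u^{k-1}\right)^2 .
\label{eq:betaMK}
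\end{equation}
The bound~\eqref{eq:lower} used only~\eqref{eq:key}, so it gives~\eqref{eq:sfg}.

The count $r$ is a sum of $M$ independent thermal counts of mean $N$. Thus $\E w=v$ and $\E w^2=v^2+Nv/M\le v^2(1+1/M)$. For fixed $r$, as $K\to\infty$, we have $\sigma\to1$ and $K(1-u)\to w$. By dominated convergence,
\[
\lim_{K\to\infty}\beta_{M,K}=\frac1v\int_0^1\left(\E\,we^{-w\xi}\right)^2d\xi .
\]
Jensen's inequality, for the law of $r$ reweighted by $w/v$, gives $\E\,we^{-w\xi}\ge ve^{-\xi v(1+1/M)}$. Integrating, the limit is at least $\frac M{M+1}\cdot\frac{1-e^{-2v}}2$, as claimed.\hfill$\square$

\end{document}
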